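\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\nk}[1]{\|#1\|_{(k)}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Delocalisation and the capacity of LTI discrete channels\\ under limited phase independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bombar and Fish proved that circulant linear time invariant (LTI) channels with independent uniform phases have positive capacity. We ask how far independence can be weakened. For deterministic amplitudes and $k$-wise independent uniform phases known at the receiver, the worst-case ergodic capacity is zero for $k\le3$ and positive for $k\ge4$. Our main result is that its pre-log equals $1-(4+o(1))/k$ as $k\to\infty$. For the upper bound we construct channels with $k^2$ equal amplitudes in which every eigenvalue vanishes with probability $(4-o(1))/k$. For the lower bound we prove that, for all sufficiently large $k$, a normalised weighted sum of the phases lies in a given disc of radius $\eps$ with probability at most $1/(\lfloor k/4\rfloor+1)+A\eps$. Here $A$ is universal and the first term is best possible.
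\end{abstract}

\begin{IEEEkeywords}
LTI channels, $k$-wise independence, ergodic capacity, delocalisation, random circulant matrices.
\end{IEEEkeywords}

\section{\textbf{Introduction}}

Let $a_0,\dots,a_{N-1}\ge0$ be deterministic amplitudes with $\sum a_j^2=1$, and let the phases $X_0,\dots,X_{N-1}$ be random points of the unit circle $\T$. The corresponding LTI channel maps $\mathbf x\in\C^N$ to
\[
\mathbf y=H_N\mathbf x+\omega,\qquad H_N=\sum_{j=0}^{N-1}a_jX_j\pi_j ,
\]
where $\pi_j$ shifts the coordinates cyclically by $j$ and $\omega$ is standard complex Gaussian noise. The receiver knows $H_N$, and the transmitter knows only its law. By \cite{T}, the ergodic capacity per symbol at signal to noise ratio $P$ is
\begin{equation}\label{cap}
\Capa(H_N,P)=\frac1N\sup_{Q\ge0,\ \operatorname{tr}Q\le PN}\E\log\det(I+H_NQH_N^\dagger).
\end{equation}

Bombar and Fish \cite{BF} bounded (\ref{cap}) away from zero under the phase independence (PI) assumption, which says that the $X_j$ are independent and uniform. Their tool was the delocalisation theorem of Ball and Nazarov \cite{BN}. Under PI one has in fact $\Capa(H_N,P)\ge\log(1+P/2)$. This follows by Jensen's inequality from the sharp bound $\E\log|\sum a_jX_j|^2\ge-\log2$; see K\"onig \cite{K} and its correction and extension by Rapaport, Tkocz and Wu \cite{RTW}. Thus PI gives the full pre-log $1$, the pre-log being the coefficient of $\log P$ as $P\to\infty$. We study how much of this survives a weaker hypothesis.

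\begin{mydef}[$k$-PI assumption]
The phases are \emph{$k$-wise uniform} if every subfamily of at most $k$ of them is independent and uniform on $\T$. In that case $H_N$ satisfies the \emph{$k$-PI assumption}. The worst-case capacity is
\[
\mathcal C_k(P)=\liminf_{N\to\infty}\ \inf\{\Capa(H_N,P): H_N\text{ satisfies $k$-PI}\}.
\]
\end{mydef}

It is elementary that $\mathcal C_k(P)>0$ exactly when $k\ge4$ (Proposition \ref{small}). Our main result is that no finite $k$ gives the full pre-log, and it finds the asymptotic size of the loss.

\begin{thm}\label{main}
There are universal constants $A,k_0$ and a sequence $p_k=(4-o(1))/k$ such that for all $k\ge k_0$ and $P>0$,
\[
\Big(1-\frac1{\lfloor k/4\rfloor+1}\Big)\log(1+P)-2A\ \le\ \mathcal C_k(P)\ \le\ (1-p_k)\log(1+P)+p_k .
\]
In particular, the lower and upper limits of $\mathcal C_k(P)/\log P$ as $P\to\infty$ are both $1-(4+o(1))/k$ as $k\to\infty$.
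\end{thm}

The lower bound comes from a sharp estimate of the L\'evy concentration function $C_\eps(S)=\sup_{z\in\C}\Prob(|S-z|\le\eps)$.

\begin{thm}\label{deloc}
(a) There are universal constants $A,k_0$ with the following property. If $k\ge k_0$, the phases are $k$-wise uniform and $\sum a_j^2=1$, then for every $\eps\ge0$,
\[
C_\eps\Big(\sum_j a_jX_j\Big)\le\frac1{\lfloor k/4\rfloor+1}+A\eps .
\]
(b) For every $k\ge1$, every $p<1/(\lfloor k/4\rfloor+1)$ and all sufficiently large $N$, there are $N$ phases which are $k$-wise uniform and satisfy $\Prob(\sum_jX_j=0)\ge p$.
\end{thm}

\begin{remark}
The term $A\eps$ is needed already for $N=1$. Letting $k\to\infty$ in (a) recovers the Ball--Nazarov theorem for the circle. Part (b) uses equal weights, so the bound $C_\eps=O(\eps^2)$ proved in \cite{BF} for non-sparse weights fails for every finite $k$.
\end{remark}

Part (b) makes one eigenvalue of $H_N$ vanish. To lose a fixed part of the pre-log, we have to treat a positive proportion of the eigenvalues with the same law of the phases. The next theorem treats all of them, with asymptotically the largest probability that part (a) allows.

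\begin{thm}\label{example}
There is a sequence $p_k=(4-o(1))/k$ with the following property. For all sufficiently large $k$, with $N=k^2$ and $a_j=N^{-1/2}$, there are $k$-wise uniform phases such that each eigenvalue $\lambda_\ell=\sum_ja_jX_je^{-2\pi ij\ell/N}$ of $H_N$ satisfies $\Prob(\lambda_\ell=0)\ge p_k$.
\end{thm}

\begin{remark}
The closest earlier results that we know concern real sums of $k$-wise independent bits. Benjamini, Gurel-Gurevich and Peled \cite{BGP} used the classical moment problem to bound the atoms of unweighted sums. For arbitrary weights, the distribution function is within $O(k^{-1/2})$ of that in the independent case \cite{DGJSV,DKN}. In the planar problem an error of order $k^{-1/2}$ would hide the true loss. Theorem \ref{deloc} identifies this loss exactly for large $k$, uniformly in the weights. We know of no earlier analogue of Theorem \ref{example}.
\end{remark}

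\section{\textbf{LTI channels with $k$-wise independent phases}}

The operator $H_N$ is diagonal in the Fourier basis, with entries $\lambda_0,\dots,\lambda_{N-1}$. Fixed rotations preserve $k$-wise uniformity, so under $k$-PI each $\lambda_\ell$ is a sum of the kind considered in Theorem \ref{deloc}. Hadamard's inequality turns (\ref{cap}) into
\begin{equation}\label{diag}
\Capa(H_N,P)=\sup\Big\{\frac1N\sum_\ell\E\log(1+P_\ell|\lambda_\ell|^2):\ P_\ell\ge0,\ \sum_\ell P_\ell\le PN\Big\}.
\end{equation}
Replace $N$ by $rN$ and each delay $j$ by $rj$. This repeats each eigenvalue $r$ times, and by concavity it leaves (\ref{diag}) unchanged. Hence $\mathcal C_k(P)$ is also the infimum over $k$-PI channels of all lengths, and one example suffices for an upper bound.

\begin{prop}\label{small}
If $k\le3$, then $\mathcal C_k(P)=0$. If $k\ge4$, then $\mathcal C_k(P)\ge\frac12\log(1+2P)$.
\end{prop}

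\begin{proof}
Let $N=2^r$, $a_j=N^{-1/2}$ and $X_j=Y_0Y_1^{b_1}\cdots Y_r^{b_r}$, where $b_1,\dots,b_r$ are the binary digits of $j$ and the $Y_i$ are independent and uniform. No three vertices of a cube are collinear, so any three exponent vectors $(1,b)$ are linearly independent. Hence the phases are $3$-wise uniform. Each $|\lambda_\ell|$ has the law of $\prod_{i=1}^r(|1+Y_i|/\sqrt2)$. Since $\log(1+x^2)\le x$ for $x\ge0$, (\ref{diag}) is at most $\sqrt P\,(2\sqrt2/\pi)^r$, which tends to $0$.

The second claim is the usual fourth moment argument. For $k\ge4$ we have $\E|\lambda_\ell|^2=1$ and $\E|\lambda_\ell|^4\le2$. Take $P_\ell=P$ and apply Jensen's inequality, for the probability measure $|\lambda_\ell|^2d\Prob$, to the convex decreasing function $x^{-1}\log(1+Px)$ of $x=|\lambda_\ell|^2$.
\end{proof}

\section{\textbf{On the capacity under the $k$-PI assumption}}\label{seccap}

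\subsection{\textbf{Proof of Theorem \ref{main}}}

Put $m=\lfloor k/4\rfloor$. By Theorem \ref{deloc}(a),
\[
\E\log(1+P|\lambda_\ell|^2)\ge\int_0^1\Prob(|\lambda_\ell|>\eps)\frac{2P\eps}{1+P\eps^2}\,d\eps\ge\frac m{m+1}\log(1+P)-2A .
\]
Taking $P_\ell=P$ in (\ref{diag}) gives the lower bound.

For the channel of Theorem \ref{example}, apply Jensen's inequality on the event $\lambda_\ell\neq0$. Since $t\log(1+P_\ell/t)$ increases with $t$,
\[
\E\log(1+P_\ell|\lambda_\ell|^2)\le(1-p_k)\log\Big(1+\frac{P_\ell}{1-p_k}\Big)\le(1-p_k)\log(1+P_\ell)+p_k .
\]
Averaging over $\ell$ and using concavity gives the upper bound. \qed

\section{\textbf{On delocalisation under limited independence}}

\subsection{\textbf{Preliminaries}}

The letter $C$ denotes universal constants which may change from line to line. On $\C^b$ we write $\langle v,s\rangle=\operatorname{Re}\sum\bar v_\ell s_\ell$, and polynomials are polynomials in the real coordinates. We write $\gamma$ both for the density $\pi^{-b}e^{-|s|^2}$ and for its measure. Our Fourier transform is
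\[
\widehat G(v)=\int e^{-2i\langle v,s\rangle}G(s)\,ds,\qquad G(s)=\pi^{-2b}\int e^{2i\langle v,s\rangle}\widehat G(v)\,dv .
\]
Thus $\widehat\gamma(v)=e^{-|v|^2}$, and the uniform law on $\T$ has transform $J_0(2|v|)$.

Let $K_d(z,s)$ be the reproducing kernel of the polynomials of degree at most $d$ in $L^2(\C,\gamma)$. Put
\[
K_d(z)=K_d(z,z),\qquad q_z(s)=K_d(z,s)/K_d(z).
\]
Then $q_z(z)=1$ and $\int q_z^2\,d\gamma=1/K_d(z)$. As in the classical moment problem (compare \cite{BGP}), we bound the mass near $z$ by the mean of $q_z^2$. The following lemmata are proved in Appendix \ref{appA}.

\begin{lemma}\label{kernel}
(i) For all $d\ge1$ and $z\in\C$, $K_d(z)\ge\max\{\lfloor d/2\rfloor+1,\ \frac d2(1+|z|^2)\}$.

(ii) The probability measures $\xi_{d,z}=K_d(z)q_z^2\gamma$ satisfy $\xi_{d,z}(|s|>1/4)\to0$ as $d\to\infty$, uniformly for $|z|\le1/8$.
\end{lemma}

\begin{lemma}\label{density}
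There is $w_0\in(0,1/700]$ with the following property. Let $\sum a_j^2=1$, $\max a_j^2\le w_0$ and $\kappa=\sum a_j^4$. For fully independent uniform phases, $\sum a_jX_j$ has a density $\varrho\gamma$, where
\[
\varrho(s)\le1+7\kappa\quad\text{for all }s,\qquad\varrho(s)\le1-\kappa/4\quad\text{for }|s|\le1/4 .
\]
\end{lemma}

\begin{lemma}\label{regular}
Let the weights and $\varrho$ be as in Lemma \ref{density}, and put $\Lambda_d(z)=\int q_z^2\varrho\,d\gamma$ for $d\ge1$. For $2d$-wise uniform phases and $0\le r\le1$,
\[
\Prob\Big(\Big|\sum a_jX_j-z\Big|\le r\Big)\le\Lambda_d(z)+\frac{Cr}{1+|z|^2},\qquad\Lambda_d(z)\le\frac{2(1+7\kappa)}{d(1+|z|^2)} .
\]
\end{lemma}

\subsection{\textbf{Proof of Theorem \ref{deloc}(a)}}

Let $m=\lfloor k/4\rfloor$ and $S=\sum a_jX_j$, and fix $z\in\C$. We may assume that $\eps\le1$. Relabel so that $a_1\ge a_2\ge\dots\ge0$. By adding independent phases with zero weights we may also assume that $N>k$.

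\subsubsection{\textbf{Case 1: All the weights are small}}
Suppose that $a_1^2\le w_0$, and take $d=2m$. By Lemma \ref{regular} it suffices to show that $\Lambda_d(z)\le1/(m+1)$. If $|z|\ge1/8$, then
\[
\Lambda_d(z)\le\frac{1.01}{m(1+1/64)}\le\frac1{m+1}
\]
for large $m$. If $|z|<1/8$, Lemmata \ref{kernel}(i) and \ref{density} give
\[
\Lambda_d(z)=\frac1{K_d(z)}\int\varrho\,d\xi_{d,z}\le\frac{1-\kappa/4+8\kappa\,\xi_{d,z}(|s|>1/4)}{m+1}.
\]
By Lemma \ref{kernel}(ii), the numerator is at most $1$ once $m$ exceeds a threshold that does not depend on $\kappa$.

\subsubsection{\textbf{Case 2: One weight is bounded away from zero}}
Suppose that $a_1^2>w_0$. We split the sum at a critical index, as in \cite{S,DGJSV}. Fix $w_1\in(0,w_0]$ such that
\[
\vartheta=(1+7w_1)/\sqrt{1+w_0}<1 .
\]
Put $\tau_j^2=\sum_{i>j}a_i^2$ and $h_0=\lfloor\sqrt k\rfloor$. Let $h$ be the least $j\in[1,h_0)$ with $a_{j+1}^2\le w_1\tau_j^2$, and let $h=h_0$ if there is none. Write $\tau=\tau_h$ and $Z=z-\sum_{j\le h}a_jX_j$. Given $X_1,\dots,X_h$, the other phases are $(k-h)$-wise uniform.

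For $t>0$ and $y\in\C$, the mean of $(t^2+|y-a_1X_1|^2)^{-1}$ equals
\[
\big[(t^2+(|y|-a_1)^2)(t^2+(|y|+a_1)^2)\big]^{-1/2}.
\]
Since $X_1$ is independent of $X_2,\dots,X_h$, it follows that
\begin{equation}\label{circle}
\E\frac{t^2}{t^2+|Z|^2}\le\frac t{\sqrt{t^2+w_0}} .
\end{equation}

Suppose first that $\tau\le t:=\eps+k^{-2}$. By Chebyshev's inequality, the conditional probability of $|S-z|\le\eps$ is at most $4t^2/|Z|^2$ when $|Z|\ge2t$. So it is always at most $5t^2/(t^2+|Z|^2)$. Now (\ref{circle}) gives $\Prob(|S-z|\le\eps)\le5(\eps+k^{-2})/\sqrt{w_0}$, which suffices for large $k$.

Suppose next that $\tau>\eps+k^{-2}$. If $h=h_0$, then $\tau^2\le(1-w_1)^{h_0-1}$, which is impossible for large $k$. So $h<h_0$, and the normalised weights $a_j/\tau$, $j>h$, have squares at most $w_1$. Apply Lemma \ref{regular} conditionally, with $d=\lfloor(k-h_0)/2\rfloor$, centre $Z/\tau$ and radius $\eps/\tau$. By (\ref{circle}) and $\tau\le1$,
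\[
\Prob(|S-z|\le\eps)\le\Big(\frac{2(1+7w_1)}d+\frac{C\eps}\tau\Big)\E\frac{\tau^2}{\tau^2+|Z|^2}\le\frac{2\vartheta}d+\frac{C\eps}{\sqrt{w_0}} .
\]
As $2\vartheta/d\sim4\vartheta/k$ and $\vartheta<1$, the first term is at most $1/(m+1)$ for large $k$. \qed

\section{\textbf{On channels with many vanishing eigenvalues}}

We first perturb the Gaussian law of one eigenvalue by a factor $1+g$ which creates a sharp peak at $0$ and keeps the low moments. We then give the phases the density $\prod_\ell(1+g(\lambda_\ell))$, with certain sets of frequencies removed from the expansion of the product. A sieve keeps the truncated product nonnegative. Finally, a small correction makes the law exactly $k$-wise uniform.

\subsection{\textbf{Preliminaries}}

In this section $\E$ is integration against the uniform measure on $\T^N$, and $\E_j$ integrates out the coordinate $x_j$. For $f\in L^1(\T^N)$ define the Hoeffding components and a seminorm by
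\[
f_I=\prod_{j\in I}(1-\E_j)\prod_{j\notin I}\E_j\,f,\qquad\nk f^2=\sum_{|I|\le k}\|f_I\|_\infty^2 .
\]
The sum includes $f_\emptyset=\E f$. If $f=\prod_jf_j(x_j)$, then $f_I=\prod_{j\notin I}\E f_j\prod_{j\in I}(f_j-\E f_j)$.

The first lemma carries a theorem of O'Donnell and Zhao \cite{OZ} from the discrete cube to the torus.

\begin{lemma}\label{mend}
Let $0\le\nu\in L^1(\T^N)$ with $\nk{\nu-1}<\infty$. There is a $k$-wise uniform law whose density is at least $\nu/(1+6^k\nk{\nu-1})$.
\end{lemma}

Fix $\theta\in(0,1)$ and put $d=\lceil(1+\theta)k\rceil$. Call $G\in L^1(\C^b)$ \emph{balanced} if $\int pG\,d\gamma=0$ for all polynomials $p$ of degree at most $d$. Norms of functions on $\C^b$ refer to Lebesgue measure in this section. Let $\phi_\eps$ be the uniform density on the disc $|s|\le\eps$.

\begin{lemma}\label{one}
Put $\beta=4\pi(1-\theta)^5/k$. If $k$ is large in terms of $\theta$, then for every $\eps>0$ there is a balanced real function $g$ on $\C$ with $g\ge\beta\phi_\eps-1$ and $\|g\|_1\le C_\theta/k$. The constant $C_\theta$ depends only on $\theta$.
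\end{lemma}

Let $F=(N^{-1/2}e^{-2\pi ij\ell/N})_{\ell,j}$, so that for equal amplitudes $\lambda=Fx$. For $B\subset\{0,\dots,N-1\}$, write $\lambda_B=(\lambda_\ell)_{\ell\in B}$. Let $F_{B,J}$ be the submatrix with rows $B$ and columns $J$. Fix a universal $c\in(0,1/4]$ such that
\begin{equation}\label{bessel}
|J_0(2r)|\le(1+r^2)^{-6c}\qquad(r\ge0).
\end{equation}
It exists because $J_0(2r)=1-r^2+O(r^4)$ near $0$, $|J_0(2r)|<1$ for $r>0$, and $J_0(2r)=O(r^{-1/2})$. For an integer $L\ge1/c$, to be chosen later, put
\[
N=k^2,\qquad D=Lk,\qquad M=(Le^L)^{2/\theta},\qquad\delta=M^{-2}.
\]
Call $B$ \emph{good} if $|B|\le cD/4$ and $\|F_{B,J}\|_{\rm op}^2\le\delta$ whenever $|J|\le D$. Subsets of good sets are good. Call $B$ \emph{admissible} if it becomes good after at most one element is deleted.

\begin{lemma}\label{many}
Let $k$ be large in terms of $\theta$ and $L$. If $B$ is admissible, $|B|=b\ge1$ and $G\in L^1(\C^B)$, then $G(\lambda_B)$ is integrable and
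\[
\nk{G(\lambda_B)}\le C_0^{k+b}\|G\|_1 .
\]
If $G$ is balanced, the right side may be multiplied by $2^{-cD}$. Here $C_0\ge1$ is universal; in particular it does not depend on $\theta$ or $L$.
\end{lemma}

\begin{lemma}\label{rare}
If $T\ge1$ and $k$ is large in terms of $\theta$, $L$ and $T$, then
\[
\sum_{B\text{ not good}}(T/k)^{|B|}\le2e^{eTk-cD/4}.
\]
\end{lemma}

Lemmata \ref{mend} and \ref{one} are proved in Appendix \ref{appB}, and the other two in Appendix \ref{appC}. We also need two standard facts. First, for large $N$ and independent phases, each $\lambda_\ell$ has a continuous density $f_N$. By (\ref{bessel}) and dominated convergence,
\begin{equation}\label{llt}
f_N(0)=\pi^{-2}\int J_0(2|v|/\sqrt N)^N\,dv\longrightarrow1/\pi .
\end{equation}
Second, the Fourier transform preserves the space of functions $p\gamma$ with $\deg p\le n$. So for each such $p$ there is a polynomial $\tilde p$ of degree at most $n$ such that, for all finite signed measures $G$ on $\C^b$,
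\begin{equation}\label{mom}
\pi^{-2b}\int\widehat G(v)p(v)e^{-|v|^2}dv=\int\tilde p\,\gamma\,dG,\qquad\int\tilde p\,d\gamma=p(0).
\end{equation}

\subsection{\textbf{Proof of Theorem \ref{example}}}

Take $g$ from Lemma \ref{one}, and put $g_+=\max(g,\beta\phi_\eps)$ and $g_-=g_+-g$. Then
\[
g=g_+-g_-,\qquad g_+\ge\beta\phi_\eps,\qquad0\le g_-\le1,\qquad C_0(\|g_+\|_1+\|g_-\|_1)\le T/k,
\]
where $T\ge1$ depends only on $\theta$.

\subsubsection{\textbf{The truncated product}}
We use the truncation rule of Brun's combinatorial sieve \cite[Ch.~6]{FI}. If a set $B_-$ has positive even size, let $B_-^\circ$ be $B_-$ without its largest element. Otherwise let $B_-^\circ=B_-$. Call a pair of disjoint sets $(B_+,B_-)$ \emph{allowed} if $B_+\cup B_-^\circ$ is good. Define
\begin{equation}\label{nu}
\nu=\sum_{B_+}\Sigma(B_+)\prod_{\ell\in B_+}g_+(\lambda_\ell),\qquad
\Sigma(B_+)=\sum_{B_-:\ (B_+,B_-)\text{ allowed}}(-1)^{|B_-|}\prod_{\ell\in B_-}g_-(\lambda_\ell).
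\end{equation}

We claim that $\Sigma(B_+)\ge0$. It is affine in each of the numbers $g_-(\lambda_\ell)\in[0,1]$, $\ell\notin B_+$. So we may assume that these numbers form the indicator of a set $Y$. Then $\Sigma(B_+)$ is the number of allowed even sets $B_-\subset Y$ minus the number of allowed odd ones. If $Y$ is empty, there are no odd ones. Otherwise $B_-\mapsto B_-\triangle\{\max Y\}$ injects the allowed odd sets into the allowed even sets. This proves the claim, and hence $\nu\ge0$.

\subsubsection{\textbf{The marginals}}
Group the terms of (\ref{nu}) by $B=B_+\cup B_-$. Only admissible sets $B$ occur, and $B=\emptyset$ contributes $1$. If $B$ is good and nonempty, all its splittings are allowed. They add up to $\prod_{\ell\in B}g(\lambda_\ell)$, which is a balanced function of $\lambda_B$. For any other $B$, the terms add up to a function of $\lambda_B$ whose $L^1(\C^B)$ norm is at most $(\|g_+\|_1+\|g_-\|_1)^{|B|}$. Lemmata \ref{many} and \ref{rare} give
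\begin{equation}\label{error}
\nk{\nu-1}\le C_0^k\big(2^{-cLk}e^{Tk}+2e^{eTk-cLk/4}\big)\le12^{-k}.
\end{equation}
Here we first fix $L$ large in terms of $\theta$, and then take $k$ large. Neither choice depends on $\eps$. By Lemma \ref{mend} there is a $k$-wise uniform law $\mu_\eps$ with density at least $\nu/(1+2^{-k})$.

\subsubsection{\textbf{The atoms}}
Fix $\ell$. In (\ref{nu}), keep only the sets $B_+$ containing $\ell$, and replace $g_+(\lambda_\ell)$ by $\beta\phi_\eps(\lambda_\ell)$. This gives a function $\nu_\ell\le\nu$ supported on $\{|\lambda_\ell|\le\eps\}$. Group its terms as before.

The set $\{\ell\}$ is good for large $k$, since $D/N\to0$, and it contributes $\beta\phi_\eps(\lambda_\ell)$. Every larger good set contributes a tensor product with at least one factor $g$, and such a product is balanced. Since $\beta\le\|g_+\|_1$, the estimate (\ref{error}) applies to the sum of all terms with $B\ne\{\ell\}$. Therefore
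\[
\mu_\eps(|\lambda_\ell|\le\eps)\ge\frac{\E\nu_\ell}{1+2^{-k}}\ge\frac{\beta\,\E\phi_\eps(\lambda_\ell)-12^{-k}}{1+2^{-k}} .
\]
Let $\mu$ be a weak limit point of $\mu_\eps$ as $\eps\to0$. It is $k$-wise uniform. Apply the portmanteau theorem to the closed sets $\{|\lambda_\ell|\le r\}$ and let $r\to0$. With (\ref{llt}), this gives for every $\ell$
\[
\mu(\lambda_\ell=0)\ge\frac{\beta f_N(0)-12^{-k}}{1+2^{-k}}=\frac{4(1-\theta)^5+o(1)}k .
\]
Letting $\theta$ tend to zero sufficiently slowly with $k$ proves the theorem. \qed

\subsection{\textbf{Proof of Theorem \ref{deloc}(b)}}

Now $k$ is fixed and $N\to\infty$. Let $m=\lfloor k/4\rfloor$ and $0<p<1/(m+1)$. Since $p$ may be increased slightly, it suffices to obtain an atom of mass $p-o(1)$.

We begin with a classical quadrature. Put $\mathcal L(q)=\int_0^\infty q(t)e^{-t}dt-pq(0)$. The Laguerre polynomials are orthonormal for $e^{-t}dt$ and equal $1$ at $0$. Hence $q(0)^2\le(m+1)\int q^2e^{-t}dt$ when $\deg q\le m$, and $(q,r)=\mathcal L(qr)$ is an inner product on the real polynomials of degree at most $m$. The operator $\mathcal T$ defined by $(\mathcal Tq,r)=\mathcal L(tqr)$ is symmetric and positive, and $\mathcal T^j1=t^j$ for $j\le m$. So its spectral measure at the vector $1$ has moments $\mathcal L(t^j)$ for $j\le2m+1$.

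Add $p\delta_0$ to this measure, take the result as the law of $|s|^2$, and give $s$ an independent uniform argument. We get a compactly supported law $\sigma$ on $\C$ with $\sigma(\{0\})\ge p$. It agrees with $\gamma$ on polynomials of degree at most $4m+3$, and $4m+3\ge k$.

Let $G=\gamma^{-1}\sigma$, a finite measure, and let $\nu_\eps=(G*\phi_\eps)(\lambda_0)$. Write $u=J_0(2|v|/\sqrt N)$. For large fixed $N$ and $|I|\le k$, the component $(\nu_\eps)_I$ converges uniformly as $\eps\to0$ to
\[
\nu_I=\pi^{-2}\int\widehat G(v)\,u^{N-|I|}\prod_{j\in I}\big(e^{2i\langle v,x_j\rangle/\sqrt N}-u\big)\,dv .
\]
By (\ref{bessel}), for $N\ge N_0\ge2k$, the integrand times $N^{|I|/2}$ is bounded by $G(\C)(4|v|)^{|I|}(1+|v|^2/N_0)^{-3cN_0}$. This is integrable if $N_0$ is large. So, uniformly in $x$, as $N\to\infty$,
\[
N^{|I|/2}\nu_I\longrightarrow\pi^{-2}\int\widehat G(v)e^{-|v|^2}\prod_{j\in I}2i\langle v,x_j\rangle\,dv .
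\]
By (\ref{mom}) and the choice of $\sigma$, the limit is $1$ for $I=\emptyset$ and $0$ for $1\le|I|\le k$. There are at most $N^i$ sets of size $i$, and their components agree up to relabelling. Hence $\lim_{\eps\to0}\nk{\nu_\eps-1}=o(1)$.

Finally, $\nu_\eps\ge\pi p\,\phi_\eps(\lambda_0)$. Lemma \ref{mend}, a weak limit as $\eps\to0$ and (\ref{llt}) give a $k$-wise uniform law with $\Prob(\lambda_0=0)\ge p-o(1)$. \qed

\section{\textbf{Concluding Remarks}}

\begin{itemize}
\item The positivity theorem of \cite{BF} needs exactly four-wise independence. The full pre-log holds for no finite $k$, by Theorem \ref{main} and the monotonicity of $\mathcal C_k$ in $k$.
\item Suppose that several paths, each with its own phase, may share one delay. Then the worst-case pre-log is exactly $\lfloor k/4\rfloor/(\lfloor k/4\rfloor+1)$ for $k\ge k_0$. Indeed, the lower bound of Section \ref{seccap} is unchanged, and for the upper bound we give all the paths of Theorem \ref{deloc}(b) delay zero. For distinct delays we have found the loss only up to a factor $1+o(1)$.
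\item We have not computed $k_0$, and we do not know whether Theorem \ref{deloc}(a) holds for every $k$.
\end{itemize}

\appendices

\section{Proof of Lemmata \ref{kernel}, \ref{density} and \ref{regular}}\label{appA}

\begin{proof}[Proof of Lemma \ref{kernel}]
(i) Let $\mathcal H_j\subset L^2(\gamma)$ be the $j$-th Hermite space. Let $h_j$ be its reproducing kernel at $z$, and $W_j=h_j(z)=\int h_j^2d\gamma$. Put $W_{-1}=0$, $U_j=W_j+W_{j-1}$ and $y=2|z|^2$. Mehler's formula gives, for $0<\rho<1$,
\begin{equation}\label{mehler}
\sum_jW_j\rho^j=\frac{e^{y\rho/(1+\rho)}}{1-\rho^2},\qquad\sum_jU_j\rho^j=\frac{e^{y\rho/(1+\rho)}}{1-\rho}.
\end{equation}
Thus $U_j=1$ at $y=0$, and $dU_j/dy=W_{j-1}\in[0,U_j]$. It follows that $1\le U_j\le e^y$, and so
\[
K_d(z)=U_d+U_{d-2}+\dots\ge\lfloor d/2\rfloor+1 .
\]
Also $K_d+K_{d-1}=\sum_{j\le d}U_j$ has $y$-derivative $K_{d-1}\ge d/2$. Hence $2K_d(z)\ge d+1+d|z|^2$.

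(ii) For a unit vector $e\in\C$, put $l(s)=\langle e,s-z\rangle$ and $f=l\,K_d(z,\cdot)$. By the reproducing property, $f$ is orthogonal to all polynomials of degree less than $d$. So $f\in\mathcal H_d\oplus\mathcal H_{d+1}$. Its component in $\mathcal H_{d+1}$ is that of $lh_d$. Its component in $\mathcal H_d$ is that of $-lh_{d+1}$, because $l\,K_{d+1}(z,\cdot)\perp\mathcal H_d$. By the Hermite recurrence, multiplication by $l$ followed by projection has norm $\sqrt{(d+1)/2}$ between these two spaces. Hence, for $|z|\le1/8$,
\[
\int f^2d\gamma\le\tfrac{d+1}2\,U_{d+1}\le CK_d(z).
\]

The complex Hermite polynomials are defined by $e^{\alpha s+\beta\bar s-\alpha\beta}=\sum H_{p,q}(s)\alpha^p\beta^q/\sqrt{p!q!}$. Those with $p+q=j$ form an orthonormal basis of $\mathcal H_j$. They have distinct angular frequencies, so they remain orthogonal for every radial weight. Comparing coefficients in
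\[
\int e^{\alpha s+\beta\bar s-\alpha\beta}\,e^{\alpha'\bar s+\beta's-\alpha'\beta'}e^{-|s|^2}d\gamma=\tfrac12e^{(\alpha-\beta')(\alpha'-\beta)/2}
\]
gives $\int|H_{p,q}|^2e^{-|s|^2}d\gamma=2^{-j-1}\binom jp\le Cj^{-1/2}$. Therefore $\int f^2e^{-|s|^2}d\gamma\le Cd^{-1/2}K_d(z)$. Summing over $e=1$ and $e=i$, we obtain
\[
\int|s-z|^2d\xi_{d,z}\le C,\qquad\int|s-z|^2e^{-|s|^2}d\xi_{d,z}\le Cd^{-1/2}.
\]
So $\xi_{d,z}(|s|>1/4)\le Ce^{R^2}d^{-1/2}+CR^{-2}$ for every $R\ge1$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{density}]
We use exponential tilting; for related one-sided bounds with equal weights, see \cite{BG}. For $X$ uniform on $\T$ and $u,v\in\C$, put
\[
\Gamma(u,v)=e^{-|u|^2}\big|\E e^{2\langle u,X\rangle+2i\langle v,X\rangle}\big|,\qquad R(a,s)=\frac1\pi\int\Gamma(as,av)^{1/a^2}dv .
\]
Discard the zero weights. Multiply the law of the sum by $e^{2\langle s,\cdot\rangle}$ and apply Fourier inversion at $s$. With the weighted AM--GM inequality, this gives
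\[
\varrho(s)\le\frac1\pi\int\prod_j\Gamma(a_js,a_jv)\,dv\le\sum_ja_j^2R(a_j,s).
\]
It suffices to show, for small $a$, that $R(a,s)\le1+7a^2$ for all $s$ and $R(a,s)\le1-a^2/4$ for $|s|\le1/4$. These bounds also justify the inversion.

The expectation in $\Gamma$ equals $\sum t^j/j!^2$, where $t=|u|^2-|v|^2+2i\langle u,v\rangle$. Its logarithm is $t-t^2/4+O(|t|^3)$, and $\operatorname{Re}t^2\ge|u|^4+|v|^4-6|u|^2|v|^2$. So on a small ball $\Omega\subset\{|u|^2+|v|^2\le1/6\}$ around the origin,
\[
\log\Gamma(u,v)\le-|v|^2+V(u,v),\qquad V(u,v)=\tfrac32|u|^2|v|^2-\tfrac15(|u|^4+|v|^4).
\]

Away from the origin $\Gamma<1$. This follows from $\sum|u|^{2j}/j!^2<e^{|u|^2}$ if $u\ne0$, and from $|J_0(2|v|)|<1$ if $u=0$. Van der Corput's lemma gives $\Gamma(u,v)\le Ce^{2|u|-|u|^2}(1+|v|)^{-1/2}$. Hence $\Gamma\le\Gamma_0<1$ off $\Omega$, and $\sup_u\int\Gamma^5dv<\infty$. The part of $R(a,s)$ where $(as,av)\notin\Omega$ is therefore at most $Ca^{-2}\Gamma_0^{1/a^2-5}=O(a^4)$.

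We have $V(s,v)\le V_*(v)$ with $V_*=3|v|^4$ for all $s$, and with $V_*=\frac3{32}|v|^2-\frac15|v|^4$ for $|s|\le1/4$. In both cases $a^2V_*\le|v|^2/2$ when $(as,av)\in\Omega$. There the integrand is at most
\[
e^{-|v|^2+a^2V_*}\le e^{-|v|^2}\big(1+a^2V_*+a^4V_*^2e^{|v|^2/2}\big).
\]
The right side is positive on the whole plane, so
\[
R(a,s)\le1+a^2\int V_*\,d\gamma+O(a^4).
\]
The integral equals $6$ in the first case and $\frac3{32}-\frac25<-\frac3{10}$ in the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{regular}]
The bound on $\Lambda_d$ follows from Lemmata \ref{kernel}(i) and \ref{density}. Let $S=\sum a_jX_j$. Since $q_z^2$ has degree at most $2d$, we have $\E q_z(S)^2=\Lambda_d(z)$.

On polynomials of degree at most $d$, a unit directional derivative $\partial$ has $L^2(\gamma)$ norm at most $\sqrt{2d}$. By the reproducing property, $|\partial^jq_z(z)|\le(2d)^{j/2}$. For $|s-z|\le r\le r_0:=1/(4\sqrt d)$, Taylor's formula gives
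\[
|q_z(s)-1|\le e^{\sqrt{2d}\,r}-1\le2\sqrt d\,r\le1/2 .
\]
Hence $\Prob(|S-z|\le r)\le(1+12\sqrt d\,r)\Lambda_d(z)$, which proves the claim for $r\le r_0$.

If $r_0<r\le1$, cover the disc by $Cdr^2$ discs of radius $r_0$ with centres in it. Each has probability at most $C/(d(1+|z|^2))$, so the total is at most $Cr^2/(1+|z|^2)$.
\end{proof}

\section{Proof of Lemmata \ref{mend} and \ref{one}}\label{appB}

\begin{proof}[Proof of Lemma \ref{mend}]
Put $h=\nu-1$ and $\Delta=6^k\nk h$. Let $\Phi$ be a finite sum of bounded real functions, each depending on at most $k$ coordinates. Then $\E\Phi h=\sum_{|I|\le k}\E\Phi h_I$.

Let $Y^+,Y^-$ be independent uniform points of $\T^N$. For a sign vector $\epsilon$, put $\Phi_Y(\epsilon)=\Phi((Y_j^{\epsilon_j})_j)$. This function has degree at most $k$ on the discrete cube. By hypercontractivity \cite[Theorem 9.22]{O}, its Walsh coefficients satisfy
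\[
\Big(\sum_I\widehat{\Phi_Y}(I)^2\Big)^{1/2}\le e^k\,\E_\epsilon|\Phi_Y| .
\]
Moreover $\E[\widehat{\Phi_Y}(I)h_I(Y^+)]=2^{-|I|}\E\Phi h_I$. Indeed, if $\epsilon_j=-1$ for some $j\in I$, then $Y_j^+$ occurs only in $h_I$, and that term integrates to zero. By Cauchy--Schwarz,
\[
|\E\Phi h|\le(2e)^k\nk h\,\E|\Phi|\le\Delta\,\E|\Phi| .
\]
The Hahn--Banach theorem gives $\tilde h$ with $|\tilde h|\le\Delta$ and $\E\Phi\tilde h=\E\Phi h$ for all such $\Phi$. The required density is $(\nu+\Delta-\tilde h)/(1+\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{one}]
We use the quadrature formula of Ben Ghanem and Frappier \cite{BGF}, in the form given in \cite[Theorem 3.1]{Co}. In our normalisation it reads as follows. Let $0=r_0<r_1<\dots$ be the nonnegative zeros of $J_1$. If $f$ is a radial Schwartz function on $\C$ and $\widehat f$ is supported in the unit disc, then
\[
\int f(s)\,ds=4\pi\sum_{j\ge0}J_0(r_j)^{-2}f(r_j).
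\]
Let $\chi$ be the rotation invariant measure with mass $4\pi J_0(r_j)^{-2}=O(j+1)$ on the circle of radius $r_j$. Averaging over rotations shows that $\int f\,ds=\int f\,d\chi$ also when $f$ is not radial.

Choose a Schwartz function $\psi$ with $0\le\psi\le1=\psi(0)$ and $\widehat\psi$ supported in $|v|\le\theta$. The finite signed measure $G=\psi\cdot(\chi-ds)$ satisfies $G\ge4\pi\delta_0-ds$, and $\widehat G(v)=0$ for $|v|\le1-\theta$. Put
\[
R=\frac{1+\theta}{1-\theta}\sqrt d,\qquad g_0(s)=R^{-2}\int\phi_\eps(s-u/R)\,dG(u),\qquad\Omega=\{|s|\le(1+\theta)\sqrt d\}.
\]
Then $g_0\ge4\pi R^{-2}\phi_\eps-1$, $\|g_0\|_1=O_\theta(1/d)$, and $\widehat{g_0}=0$ on $\Omega$.

To correct the moments we need a restricted range inequality of Mhaskar--Saff type \cite{MS}, which we derive from (\ref{mehler}). Let $f=p\gamma$ with $\deg p\le d$. The reproducing property, applied at $\sqrt2s$, gives for $0<\rho<1$
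\[
|f(s)|^2\le K_d(\sqrt2s)e^{-2|s|^2}\|f\|_2^2\le\frac{\rho^{-d}}{1-\rho^2}\exp\Big(-2\frac{1-\rho}{1+\rho}|s|^2\Big)\|f\|_2^2 .
\]
With $\rho=1-1/d$ we get $\|f\|_\infty\le C\sqrt d\|f\|_2$, and so $\|f\|_2\le C\sqrt d\|f\|_1$. Next fix $\rho$ so close to $1$ that $2(1+\theta)^2\frac{1-\rho}{1+\rho}>\log(1/\rho)$. Then $\int_{\Omega^c}|f|$ is exponentially small in $d$ relative to $\|f\|_2$. The same holds for $\widehat f$, which has the same form and norm $\pi\|f\|_2$. Thus, for some $c_\theta>0$ and all large $d$,
\[
\Big|\int fg_0\Big|\le\pi^{-2}\|g_0\|_1\int_{\Omega^c}|\widehat f|\le e^{-c_\theta d}\int_\Omega|f| .
\]

By the Hahn--Banach theorem there is a real $g_1$ supported in $\Omega$, with $|g_1|\le e^{-c_\theta d}$, such that $g_0-g_1$ is balanced. Take $g=(g_0-g_1)/(1+e^{-c_\theta d})$. It has all the required properties for large $k$, since $(1-\theta)^2(1+\theta)^{-3}>(1-\theta)^5$.
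\end{proof}

\section{Proof of Lemmata \ref{many} and \ref{rare}}\label{appC}

\begin{proof}[Proof of Lemma \ref{many}]
Adding one row increases $\|F_{B,J}\|_{\rm op}^2$ by at most $D/N=L/k$. So for large $k$ we have $b\le cD/2$, and $\|F_{B,J}\|_{\rm op}^2\le2\delta\le1/4$ for $|J|\le D$.

Extend $v\in\C^B$ by zero, and put
\[
\eta=F^\dagger v,\qquad t=|v|^2/D,\qquad e_v(x)=e^{2i\langle v,\lambda_B\rangle}=\prod_je^{2i\langle\eta_j,x_j\rangle}.
\]
Let $J$ index the $D$ largest numbers $|\eta_j|$. Then
\begin{equation}\label{spread}
\sum_j|\eta_j|^2=|v|^2,\qquad\sum_{j\in J}|\eta_j|^2\le2\delta|v|^2,\qquad|\eta_j|^2\le2\delta t\quad(j\notin J).
\end{equation}
We will also use that, for $y_j\ge0$ with sum $Y$,
\begin{equation}\label{sym}
\sum_{|I|\le k}\prod_{j\in I}y_j\le\sum_{n\le k}\frac{Y^n}{n!}\le e^k(1+Y/k)^k .
\end{equation}

\emph{Step 1: the general bound.} If $|I|\le k$, then $\sum_{j\notin I\cup J}|\eta_j|^2\ge Dt/2$. For $j\notin J$, concavity gives $1+|\eta_j|^2\ge(1+t)^{|\eta_j|^2/t}$. So by (\ref{bessel}),
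\[
\|(e_v)_I\|_\infty\le\prod_{j\notin I}|J_0(2|\eta_j|)|\prod_{j\in I}4|\eta_j|\le(1+t)^{-3cD}\prod_{j\in I}4|\eta_j| .
\]
Bernoulli's inequality and $cL\ge1$ give $1+16Lt\le(16/c)(1+t)^{cL}$. Hence (\ref{sym}) yields
\begin{equation}\label{wave}
\nk{e_v}\le C^k(1+t)^{-2cD}.
\end{equation}
Also
\begin{equation}\label{beta}
\int_{\C^B}(1+t)^{-cD}dv=\frac{(\pi D)^b}{(cD-1)\cdots(cD-b)}\le(2\pi/c)^b .
\end{equation}
In particular $\lambda_B$ has a bounded density, so $G(\lambda_B)$ is integrable. For $|I|\le k$,
\begin{equation}\label{inv}
(G(\lambda_B))_I=\pi^{-2b}\int\widehat G(v)\,(e_v)_I\,dv .
\end{equation}
This holds for Schwartz functions $G$ by inversion, and extends to $L^1$ by density. The first claim follows from $|\widehat G|\le\|G\|_1$.

\emph{Step 2: a Taylor expansion.} For $\zeta\in\C$ define
\[
\Psi(\zeta)=\prod_j\psi_j=\sum_{n\ge0}\Psi_n\zeta^n,\qquad\psi_j=\exp\big(2i\zeta\langle\eta_j,x_j\rangle+\zeta^2|\eta_j|^2\big).
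\]
Then $e_v=e^{-|v|^2}\Psi(1)$, and $\Psi_n$ is a homogeneous polynomial of degree $n$ in $v$. Put $y_j=|\zeta\eta_j|^2$ and $u_j=\min(y_j,y_j^2)$. We have
\[
|\E\psi_j|\le e^{Cu_j},\qquad|\psi_j-\E\psi_j|\le C\sqrt{y_j}\,e^{Cu_j}.
\]
For $y_j\le1$ these follow from $\E\psi_j=J_0(2\zeta|\eta_j|)e^{\zeta^2|\eta_j|^2}=1+O(y_j^2)$ and $\psi_j=1+O(\sqrt{y_j})$. For $y_j\ge1$ they follow from $|\psi_j|\le e^{3y_j}$.

Let $v\neq0$ and $|\zeta|^2|v|^2=M'k$, where $1\le M'\le M$. By (\ref{spread}) and $\delta=M^{-2}$,
\[
\sum_ju_j\le\sum_{j\in J}y_j+\sum_{j\notin J}y_j^2\le2\delta Mk+2\delta(Mk)^2/D\le4k .
\]
So (\ref{sym}) gives $\nk{\Psi(\zeta)}\le C^k(M')^{k/2}$. By Cauchy's integral formula,
\begin{equation}\label{cauchy}
\nk{\Psi_n}\le C^k(M')^{k/2}\Big(\frac{|v|^2}{M'k}\Big)^{n/2}.
\end{equation}

\emph{Step 3: balanced functions.} If $G$ is balanced, then by (\ref{mom}) we may replace $e_v$ in (\ref{inv}) by
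\[
e_v'=e_v-e^{-|v|^2}\sum_{n\le d}\Psi_n=e^{-|v|^2}\sum_{n>d}\Psi_n .
\]
For $|v|^2\le D$, use (\ref{cauchy}) with $M'=M$. Since $M\ge4L$ and $d\ge(1+\theta)k$,
\[
e^{|v|^2}\nk{e_v'}\le C^kM^{k/2}(L/M)^{d/2}\le C^k(LM^{-\theta/2})^k=C^ke^{-D}.
\]
For $|v|^2>D$, use (\ref{cauchy}) with $M'=1$. Since $d\le2k$,
\[
\sum_{n\le d}\nk{\Psi_n}\le C^k(|v|^2/k)^k\le(4C)^ke^{|v|^2/4}.
\]
In this range $t>1$, so (\ref{wave}) gives
\[
\nk{e_v'}\le C^k\big(2^{-cD}(1+t)^{-cD}+e^{-D/4}e^{-|v|^2/2}\big).
\]
Integrating over both ranges and using (\ref{beta}), we get $\int\nk{e_v'}\,dv\le C^{k+b}2^{-cD}$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rare}]
The sets with $|B|>cD/4$ contribute at most
\[
e^{-cD/4}(1+eT/k)^N\le e^{eTk-cD/4}.
\]
For the other sets we use Maurey's empirical method, as in restricted isometry estimates for Fourier matrices \cite{RV}. Implied constants may now depend on $\theta$, $L$ and $T$.

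Suppose that $|B|\le cD/4$ and $B$ is not good. Then some unit vector $u$ with at most $D$ nonzero entries satisfies $\sum_{\ell\in B}|(Fu)_\ell|^2>\delta$. Put $f=\sqrt{N/D}\,Fu$. It is a combination of the characters $e^{-2\pi ij\ell/N}$ with coefficients of total modulus at most $1$. Thus
\[
|f|\le1,\qquad\sum_\ell|f(\ell)|^2=k/L,\qquad\sum_{\ell\in B}|f(\ell)|^2>\delta k/L .
\]
Let $r=\sqrt{\delta/(2L^2)}$. Since $|B|\le Lk$, at least $\delta k/(2L)$ points of $B$ satisfy $|f|\ge r$.

The function $f$ lies in the convex hull of the $4N$ functions obtained by multiplying a character by $\pm2$ or $\pm2i$. Sample these independently so that the mean is $f$. By Hoeffding's inequality and a union bound over $\ell$, some average $\tilde f$ of $O(\log k)$ of them satisfies $\|f-\tilde f\|_\infty\le r/4$. There are $e^{O(\log^2k)}$ such averages.

The set $E=\{|\tilde f|\ge3r/4\}$ contains $\{|f|\ge r\}$. It is contained in $\{|f|\ge r/2\}$, so $|E|=O(k)$. Hence $B$ has at least $\delta k/(2L)$ points in one of $e^{O(\log^2k)}$ fixed sets of size $O(k)$. The total contribution of such $B$ is at most
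\[
e^{O(\log^2k)}\,2^{O(k)}\,(T/k)^{\delta k/(2L)}(1+T/k)^N=e^{O(k)}k^{-\delta k/(2L)} .
\]
For large $k$ this is at most $e^{-cD/4}$.
\end{proof}

\end{document}
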